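\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}

\title{Identifiability of the zero-inflated generalized extreme value regression model without an excluded or continuous covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-inflated generalized extreme value (GEV) regression model writes the probability of a binary event as the product of a logistic probability of being susceptible and a GEV risk with unknown shape. The existing identifiability theorem requires a continuous covariate that is excluded from one factor. We show that neither exclusion nor continuity is needed. There is an absolute constant $N$ such that, on a product design with risks in $(0,1)$, both factors are identified as soon as their product takes $N$ values. All covariates may be binary and shared, and no parameter value is excepted. The full parameter is then identified if and only if the risk takes at least three values. For an excluded covariate, three or ten levels separate the factors, according to the factor it enters. We also treat non-product designs and describe the identified set exactly, which corrects the existing theorem. Finally, we prove that the maximum likelihood estimator is consistent and asymptotically normal.
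\end{abstract}

\section{Introduction}

The GEV distribution provides a family of skewed links for binary regression, well suited to rare events \cite{wd,co}. When part of the population is immune, the response curve is multiplied by a probability of being susceptible. The data reveal only the product, so one must first ask whether it determines the two factors.

For two logistic factors, Diop, Diop and Dupuy \cite{ddd11} answered this question using a continuous covariate that enters one factor only. Diop, Deme and Diop \cite{ddd21} introduced the model with a GEV risk. Their Theorem 1 asserts identifiability for bounded covariates and compact parameter sets, provided that a continuous covariate affects susceptibility and is excluded from the risk. They leave the asymptotic theory open. Such an exclusion is often hard to justify, and many health studies record only discrete covariates.

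The closest results without exclusion concern the logistic link. With shared covariates, the two coefficient vectors are identified up to their exchange when the covariates fill a Euclidean space \cite{fmrt}. Tomo, Eguchi and Yoneoka \cite{tey} extend this to open supports and to mixtures of continuous and discrete covariates. They still need a continuous covariate, and they note that their theorem does not cover binary designs. Duan et al.\ \cite{duan} characterize identifiability on discrete product designs for logistic regression with constant misclassification rates. None of these results allows an unknown shape, or a covariate-dependent cure fraction on a purely discrete design.

Our aim is to remove exclusion, continuity, boundedness and compactness from the theorem of \cite{ddd21}. We first separate the two factors along a line, by studying their singularities and growth. We then pass from lines to finite factorial designs, uniformly in the parameter and in the number of covariates, by adapting an argument of Fox, Kwan and Spink \cite{fks}. The threshold $N$ obtained in this step is not computed, whereas the thresholds for excluded covariates are explicit. We also find that the shape requires a condition of its own, without which the theorem of \cite{ddd21} fails.

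Section \ref{sec:model} fixes the notation. Section \ref{sec:id} contains the main theorem and its proof, and Section \ref{sec:ex} examines its conditions through examples. Section \ref{sec:app} applies it to likelihood inference and to a model for dengue infection. Section \ref{sec:disc} lists remaining questions.

\section{Model}\label{sec:model}

\subsection{The model set-up}

Let $Y$ be a binary response and $S$ a latent indicator of susceptibility, with $Y=0$ whenever $S=0$. The vector $U\in\R^d$ lists each covariate once. Each of $\mathbf X=x(U)\in\R^p$ and $\mathbf Z=z(U)\in\R^q$ consists of an intercept and some coordinates of $U$. The choice $\mathbf X=\mathbf Z$ is allowed. Put $\Lambda(w)=1/(1+e^{-w})$ and
\[
F_\tau(\eta)=1-e^{-h_\tau(\eta)},\qquad
h_\tau(\eta)=\begin{cases}(1-\tau\eta)_+^{-1/\tau},&\tau\ne0,\\ e^\eta,&\tau=0.\end{cases}
\]
This is the curve $1-GEV(-\eta;\tau)$ of \cite{wd,ddd21}, and it is jointly continuous in $(\tau,\eta)$. Where $1-\tau\eta\le0$, it equals $1$ if $\tau>0$ and $0$ if $\tau<0$. It is an increasing bijection from $\{\eta:1-\tau\eta>0\}$ onto $(0,1)$, with inverse
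\begin{equation}\label{eq:link}
g_\tau(r)=\frac{1-e^{-\tau y}}{\tau},\qquad g_0(r)=y,\qquad\text{where } y=\log\{-\log(1-r)\}.
\end{equation}
The model, with parameter $\psi=(\beta,\theta,\tau)\in\R^{p+q+1}$, is
\[
\mathbb P(Y=1\mid U=u,S=1)=\pi(x)=F_\tau(x^\top\beta),\qquad
\mathbb P(S=1\mid U=u)=\Lambda(z^\top\theta).
\]

\subsection{The likelihood and the identified set}

We observe independent copies of $(Y,U)$. The likelihood is
\[
L_n(\psi)=\prod_{i=1}^n\rho_\psi(U_i)^{Y_i}\{1-\rho_\psi(U_i)\}^{1-Y_i},\qquad
\rho_\psi(u)=F_\tau(x^\top\beta)\Lambda(z^\top\theta).
\]
Let $\U$ be the support of $U$. Since $\rho_\psi$ is continuous, $L_1(\tilde\psi)=L_1(\psi)$ almost surely if and only if $\tilde\psi$ belongs to the \emph{identified set}
\[
\mathcal I(\psi)=\{\tilde\psi\in\R^{p+q+1}:\rho_{\tilde\psi}=\rho_\psi\text{ on }\U\}.
\]
We call $\psi$ \emph{identifiable} if $\mathcal I(\psi)=\{\psi\}$. The competitor $\tilde\psi$ is unrestricted; in particular, its risk may reach $0$ or $1$. For the true parameter we write $\U_0=\{u\in\U:0<\pi(x)<1\}$, a relatively open subset of $\U$.

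\section{Identifiability}\label{sec:id}

A \emph{grid} is a set of the form
\begin{equation}\label{eq:grid}
G=\{u_0+t_1a_1+\dots+t_ma_m:\ t_j\in A_j\},
\end{equation}
with arbitrary vectors $a_j$ and non-empty sets $A_j\subset\R$. Subsets of lines and Cartesian products such as $\{0,1\}^d$ are grids, and affine images of grids are grids. Given an integer $N$, we call a grid $G\subset\U$ \emph{rich} in each of the following cases.
\begin{description}
\item[R1] On $G$, $x$ is constant, $\pi(x)>0$, and $z^\top\theta$ takes at least $3$ values.
\item[R2] $G\subset\U_0$ lies on a line along which $z$ is constant, and $x^\top\beta$ takes at least $10$ values on $G$.
\item[R3] $G\subset\U_0$, and the pair $(x^\top\beta,z^\top\theta)$ takes at least $N$ values on $G$.
\end{description}
We shall use three conditions.
\begin{description}
\item[C1] The vectors $x(u)$, $u\in\U_0$, span $\R^p$.
\item[C2] The vectors $z(u)$, for $u$ in the union of the rich grids, span $\R^q$.
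\item[C3] $\U_0$ contains a grid on which $x^\top\beta$ takes at least $3$ values.
\end{description}
Condition \textbf{C1} is the usual rank condition. Condition \textbf{C2} replaces the excluded continuous covariate; note that \textbf{R3} involves no exclusion. Condition \textbf{C3} concerns the shape.

\begin{theorem}[Identifiability]\label{th1}
There is an absolute constant $N$ such that the following holds for all $d,p,q$, every law of $U$ and every $\psi\in\R^{p+q+1}$.
\begin{enumerate}
\item[(i)] Under \textbf{C2}, every $\tilde\psi\in\mathcal I(\psi)$ satisfies $\tilde\theta=\theta$ and $F_{\tilde\tau}(x^\top\tilde\beta)=\pi(x)$ on $\U$.
\item[(ii)] Assume \textbf{C1} and \textbf{C2}. Let $T$ be the set of $t\in\R$ for which some vector $\beta(t)$, necessarily unique, satisfies $x^\top\beta(t)=g_t(\pi(x))$ on $\U_0$. Then
\[
\mathcal I(\psi)=\{(\beta(t),\theta,t):\ t\in T,\ F_t(x^\top\beta(t))=\pi(x)\text{ on }\U\setminus\U_0\}.
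\]
Moreover, either $T=\R$ or $T$ has at most $p-1$ elements.
\item[(iii)] Under \textbf{C1}, \textbf{C2} and \textbf{C3}, $\psi$ is identifiable.
\end{enumerate}
\end{theorem}

For a covariate $V$, let $\beta_V$ and $\theta_V$ be its two coefficients, set to zero where $V$ is absent.

\begin{corollary}\label{cor}
(a) Let $\U=\U_0=A_1\times\dots\times A_d$ with $|A_j|\ge2$, and suppose that $\rho_\psi$ takes at least $N$ values on $\U$. Then $\theta$ and the risks $\pi(x)$ are identified. The parameter $\psi$ is identifiable if and only if $\pi$ takes at least three values. Otherwise every real shape occurs in $\mathcal I(\psi)$.

(b) Suppose that the vectors $x(u)$ and $z(u)$, $u\in\U_0$, span $\R^p$ and $\R^q$. Let $V$ have an atomless conditional law given the other covariates. If $(\beta_V,\theta_V)\ne(0,0)$, then \textbf{C2} holds. If $\beta_V\neq0$, then $\psi$ is identifiable, whether or not $V$ belongs to $\mathbf Z$.
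\end{corollary}

For instance, (a) gives identifiability when $\U_0=\{0,1\}^d$, $\mathbf X=\mathbf Z$ and $\beta$ has at least $N$ non-zero slopes.

The proof rests on four lemmas. We also use the following classical fact \cite[Part V, Problem 75]{ps}.
\begin{description}
\item[(Z)] If the $t_j$ are distinct reals and the $P_j$ are non-zero real polynomials, then $\sum_jP_j(y)e^{t_jy}$ has at most $\sum_j(\deg P_j+1)-1$ real zeros.
\end{description}

\begin{lemma}\label{lem:convex}
Let $\xi,\zeta$ be affine functions with $\zeta=f(\xi)$ on a grid $G$, where $f$ is strictly convex or strictly concave on an interval containing $\xi(G)$. Then $\xi$ takes at most two values on $G$.
\end{lemma}

\begin{proof}
In \eqref{eq:grid}, consider the indices $j$ such that $|A_j|\ge2$ and $\xi$ varies along $a_j$. If one of them had $|A_j|\ge3$, the graph of $f$ would contain three collinear points. If there were two of them, a parallelogram in $G$ would give $f(r+b_1+b_2)-f(r+b_1)=f(r+b_2)-f(r)$ for some $r$ and $b_1,b_2>0$. Both are impossible.
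\end{proof}

\begin{lemma}\label{lem:line}
Let $\eta,w,\tilde\eta,\tilde w$ be affine functions of $v\in\R$, with $(\eta,w)$ non-constant. If $1-\tau\eta>0$ and $F_\tau(\eta)\Lambda(w)=F_{\tilde\tau}(\tilde\eta)\Lambda(\tilde w)$ on a non-empty open interval, then $w\equiv\tilde w$.
\end{lemma}

\begin{proof}
Write $F=F_\tau(\eta)$ and $\tilde F=F_{\tilde\tau}(\tilde\eta)$. The hypothesis reads
\begin{equation}\label{eq:ratio}
F=R\tilde F,\qquad R=\frac{1+e^{-w}}{1+e^{-\tilde w}},
\end{equation}
where $R$ is positive and analytic on $\R$. Suppose that $w\not\equiv\tilde w$. Then $R-1$ is a non-zero ratio of finite sums of exponentials, so for some $B>0$ and $\lambda\in\R$,
\begin{equation}\label{eq:decay}
|R(v)-1|\sim Be^{\lambda v}\qquad(v\to+\infty).
\end{equation}

After shrinking the interval, each of $F,\tilde F$ has one of three forms:
\begin{itemize}
\item a constant in $(0,1]$, to which we give the domain $\R$;
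\item $1-e^{-h}$ with $h=e^{a+bv}$ and $b\neq0$, with domain $\R$;
\item $1-e^{-h}$ with $h=C|v-v_0|^\gamma$, $C>0$ and $\gamma\ne0$, whose domain is an open half-line ending at $v_0$.
\end{itemize}
By analyticity, \eqref{eq:ratio} holds for these expressions on the intersection $J$ of their domains.

If both are constant, then $\eta$ is constant, $w$ is not, and $R$ is a constant $c\ne1$. This gives $1-c+e^{-w}\equiv ce^{-\tilde w}$, contrary to (Z). So one of $F,\tilde F$ is non-constant. From now on we may exchange the two sides and make affine changes of $v$, since \eqref{eq:decay} remains valid with other constants.

\emph{Case 1: $J=\R$.} We may assume that $h=e^{a+bv}$ with $b>0$. If $\tilde h=e^{\tilde a+\tilde bv}$ with $\tilde b>0$, then $R-1=(e^{-\tilde h}-e^{-h})/\tilde F$ decays faster than every exponential, contrary to \eqref{eq:decay}.

Otherwise $\tilde F$ is constant or $\tilde b<0$. The identity $F(1+e^{-\tilde w})=\tilde F(1+e^{-w})$ holds between entire functions. Since $h$ takes every non-zero complex value, $F$ has complex zeros $v_n$ with $\operatorname{Re}v_n\to+\infty$. The zeros of $1+e^{-w}$, if any, lie on one vertical line. Also $\tilde F(v_n)\ne0$ for large $n$, because either $\tilde F$ is a positive constant or $0\ne\tilde h(v_n)\to0$. This is a contradiction.

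\emph{Case 2: $J\ne\R$.} We may assume that $0$ is the left endpoint of $J$ and that $h=Cv^\gamma$. Either $\tilde F$ is analytic and positive at $0$, or $\tilde h=\tilde Cv^{\tilde\gamma}$.

Let $\gamma<0$. Then $1-F$ is positive and is $O(v^n)$ for every $n$ as $v\downarrow0$. Hence $F$, and therefore $\tilde F=F/R$, has no analytic extension to $0$. Since $\tilde F\to1/R(0)>0$, we get $\tilde h=\tilde Cv^{\tilde\gamma}$ with $\tilde\gamma<0$. Then $R-1=O(v^n)$ for every $n$, so $R\equiv1$, a contradiction.

Let $\gamma>0$. Then $\tilde F\sim Cv^\gamma/R(0)$ as $v\downarrow0$. Thus $J=(0,\infty)$ and $\tilde h=\tilde Cv^\gamma$ with $\tilde C=C/R(0)$. We have $\tilde C\ne C$ because $R\not\equiv1$. Consequently $|R-1|\sim\exp\{-\min(C,\tilde C)v^\gamma\}$ at $+\infty$, and \eqref{eq:decay} forces $\gamma=1$.

At $+\infty$, the function $1+e^{-w}$ tends to $1$, is a constant larger than $1$, or is equivalent to $e^{-w}\to\infty$, according as the slope of $w$ is positive, zero or negative. Since $R\to1$ and $w\not\equiv\tilde w$, both $w$ and $\tilde w$ have positive slopes. The identity
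\[
(1-e^{-Cv})(1+e^{-\tilde w})=(1-e^{-\tilde Cv})(1+e^{-w})
\]
extends to all real $v$. Letting $v\to-\infty$ gives $Cv+\tilde w\equiv\tilde Cv+w$. Hence $w(0)=\tilde w(0)$, so $R(0)=1$ and $\tilde C=C$, a contradiction.
\end{proof}

The next lemma uses the differentiate-and-divide method of fewnomial theory \cite{kh}.

\begin{lemma}\label{lem:nine}
Let $\eta,\tilde\eta$ be affine in $v$, with $\eta$ non-constant, and let $c>0$, $c\ne1$. Then $\Phi=F_\tau(\eta)-cF_{\tilde\tau}(\tilde\eta)$ has at most nine zeros in $\{1-\tau\eta>0\}$.
\end{lemma}

\begin{proof}
Write $\ell=1-\tau\eta$, $h=h_\tau(\eta)$, $F=F_\tau(\eta)$ and $b=\eta'$, and likewise with tildes. We may assume that $b>0$. If $\tilde b\le0$, then $\Phi$ is strictly increasing, so let $\tilde b>0$. The zeros lie in the interval $J=\{\ell>0,\tilde F>0\}$. There $\Phi$ is $C^1$, and $\Phi'>0$ outside $J_0=\{\ell>0,\tilde\ell>0\}$. We may assume that $J_0\neq\emptyset$.

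Say that an analytic function on $J_0$ has \emph{type $k$} if it vanishes identically or has at most $k$ zeros. By Rolle's theorem, if $f'$ has type $k$, then $f$ has type $k+1$. It suffices to show that $\Phi'$ has type $8$. Indeed, if $\Phi'$ has at most eight zeros, we apply Rolle's theorem on $J$. If $\Phi'\equiv0$ on $J_0$, then $\Phi$ is a non-zero constant there by Lemma \ref{lem:line}, and it has at most one zero on $J$.

On $J_0$ we have $h'=bh/\ell$, $h''=b^2(1+\tau)h/\ell^2$ and $F'=bh^{1+\tau}e^{-h}$. The zeros of $\Phi'$ are those of $D=\log\{F'/(c\tilde F')\}$, and
\[
H:=\ell\tilde\ell D'=b(1+\tau-h)\tilde\ell-\tilde b(1+\tilde\tau-\tilde h)\ell .
\]
Differentiating twice gives $H''=\tilde h\tilde\ell^{-2}(\tilde P-\omega P)$, where $P,\tilde P$ are affine and $\omega=h\tilde\ell^2/(\tilde h\ell^2)$. Moreover $\omega'/\omega=A/(\ell\tilde\ell)$ with $A$ affine.

We claim that $\tilde P-\omega P$ has type $5$. This is clear if $P\equiv0$. If $\tilde P=\kappa P$ for a constant $\kappa$, it holds because $\kappa-\omega$ has type $2$. In the remaining case $P$ and $\tilde P$ have no common zero. The zeros are then the solutions of $\tilde P/(\omega P)=1$ on at most two intervals, on which
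\[
\Big(\frac{\tilde P}{\omega P}\Big)'=\frac{(\tilde P'P-\tilde PP')\ell\tilde\ell-AP\tilde P}{\omega P^2\ell\tilde\ell}.
\]
The numerator is a polynomial of degree at most three. If it is non-zero, there are at most $3+2$ solutions. If it is zero, then $\tilde P-\omega P$ has no zero or vanishes identically. This proves the claim. Hence $H$ has type $7$ and $D$ has type $8$.
\end{proof}

To pass from lines to grids, call a set \emph{definable} if it is described by a first-order formula over $\R$ using real constants, $+$, $\times$, $<$ and $\exp$. A family $(E_\lambda)$ is definable if $\{(\lambda,s):s\in E_\lambda\}$ is. By Wilkie's theorem \cite{wilkie}, every definable subset of $\R$ is a finite union of points and intervals. We use the following consequences \cite[Chapters 3, 4 and 7]{vdd}.
\begin{description}
\item[(O1)] The finite members of a definable family have bounded cardinality.
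\item[(O2)] A definable set is a finite disjoint union of cells, which are $C^1$ submanifolds definably $C^1$-diffeomorphic to open cubes. Its dimension is the largest dimension of these cells. The dimension of a finite union is the largest of the dimensions. A definable subset of full dimension in a cell has non-empty relative interior.
\item[(O3)] In a definable family, the set of indices whose member has dimension $n$ is definable. A definable set fibred over $(0,1)$ with all fibres of dimension $n\ge0$ has dimension $n+1$.
\end{description}

\begin{lemma}\label{lem:transfer}
Let $(E_\lambda)$ be a definable family of subsets of $\R^k$. Let $L$ be a linear map and $\varphi$ a linear form on $\R^k$. Suppose that $\varphi$ vanishes on every segment that lies in some $E_\lambda$ and on which $L$ is non-constant. Then there is an integer $N$ such that $\varphi$ vanishes on every grid $G$ that lies in some $E_\lambda$ and has $|L(G)|\ge N$.
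\end{lemma}

For injective $L$, Step 1 below is contained in \cite{fks}. We borrow from that paper the idea of lowering the dimension by intersecting a set with its translates.

\begin{proof}
Call a definable family \emph{admissible} if $L$ is constant on every segment contained in a member. An \emph{$M$-cube} is a set $\{s+\sum_{j\in I}a_j:I\subset\{1,\dots,M\}\}$ with $La_j\ne0$ for all $j$.

\emph{Step 1: for every admissible family $(B_\lambda)$, there is an $M$ such that no member contains an $M$-cube.}

We use induction on the largest dimension $n$ of a member. If all members are empty, take $M=0$. Otherwise put
\[
D_\lambda=\{a:\dim(B_\lambda\cap(B_\lambda-a))=n\},
\]
which is a definable family by (O3).

We show that $L(D_\lambda)$ is finite. If not, $L$ is non-constant on a cell of $D_\lambda$. So there is a definable $C^1$ curve $\gamma:(0,1)\to D_\lambda$ with $L\gamma'(r)\ne0$ for all $r$. By (O3), the set of $(r,s)$ with $s\in B_\lambda$ and $s+\gamma(r)\in B_\lambda$ has dimension $n+1$. By (O2), there are cells $C_1,C_2$ of $B_\lambda$ with $\dim C_1=n$, a non-empty relatively open set $O\subset C_1$ and an open interval $I$ such that
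\[
O+\gamma(r)\subset C_2\qquad\text{for all }r\in I.
\]
Fix $r\in I$. Since $\dim C_2\le n$, the tangent space of $C_2$ at $s+\gamma(r)$ equals that of $O$ at $s$, for each $s\in O$. Differentiating in $r$ shows that the fixed non-zero vector $\gamma'(r)$ is tangent to $O$ at every point. Peano's theorem, applied in a chart, gives an integral curve of this constant field inside $O$. That curve is a segment in $B_\lambda$ on which $L$ is non-constant, a contradiction.

By (O1), $|L(D_\lambda)|\le K$ for some $K$ and all $\lambda$. The sets $B_\lambda\cap(B_\lambda-a)$, $a\notin D_\lambda$, form an admissible family of dimension less than $n$. Let $M'$ be its bound, and suppose that $B_\lambda$ contains a $(K+M')$-cube. The subset sums of its first $K$ steps have at least $K+1$ images under $L$, since no non-empty finite set is invariant under a non-zero translation. One such sum $a$ therefore lies outside $D_\lambda$. The last $M'$ steps then generate an $M'$-cube in $B_\lambda\cap(B_\lambda-a)$, which is impossible. So $M=K+M'$ works.

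\emph{Step 2: grids.} The family $B_\lambda=E_\lambda\cap\{\varphi\ne0\}$ is admissible. Take $M\geq1$ as in Step 1. A line on which $L$ is non-constant meets $B_\lambda$ in a definable set containing no interval. By (O1), it meets $B_\lambda$ in at most $K_1$ points, where $K_1$ depends neither on $\lambda$ nor on the line.

Let $G\subset E_\lambda$ be a grid \eqref{eq:grid} containing a point $s$ with $\varphi(s)\ne0$. Call $j$ \emph{active} if $La_j\ne0$ and $|A_j|\ge2$. Starting from $s$ and varying one active $t_j$ gives $|A_j|$ collinear points, of which at most one is a zero of $\varphi$. Hence $|A_j|\le K_1+1$.

If there were $2M+1$ active indices, $G$ would contain a $(2M+1)$-cube through $s$. Take as its base a vertex maximizing $|\varphi|$. Changing the sign of $\varphi$ if necessary, let $\varphi=\mu>0$ there. The steps $b_j$ from this vertex satisfy $\varphi(b_j)\le0$ and $\sum_j|\varphi(b_j)|\le2\mu$. The $M$ smallest of the $|\varphi(b_j)|$ sum to at most $2\mu M/(2M+1)<\mu$. The corresponding steps generate an $M$-cube in $B_\lambda$, which is impossible.

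Thus $|L(G)|\le(K_1+1)^{2M}$, and any larger $N$ has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Consider the definable family
\[
E_{\tau,\tilde\tau}=\{(\eta,w,\tilde\eta,\tilde w)\in\R^4:\ 1-\tau\eta>0,\ F_\tau(\eta)\Lambda(w)=F_{\tilde\tau}(\tilde\eta)\Lambda(\tilde w)\},
\]
with $L=(\eta,w)$ and $\varphi=w-\tilde w$. By Lemma \ref{lem:line}, it satisfies the hypothesis of Lemma \ref{lem:transfer}. Let $N$ be at least the resulting constant. The family involves neither the design nor the regression coefficients, so this constant is absolute.

(i) Let $\tilde\psi\in\mathcal I(\psi)$ and put $(\eta,w,\tilde\eta,\tilde w)=(x^\top\beta,z^\top\theta,x^\top\tilde\beta,z^\top\tilde\theta)$. We show that $w=\tilde w$ on every rich grid $G$.

Under \textbf{R1}, the ratio $c=\Lambda(\tilde w)/\Lambda(w)$ is constant on $G$, and
\[
\log c-\tilde w=\log(1-c+e^{-w}).
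\]
The second derivative of the right side in $w$ has the sign of $1-c$. Lemma \ref{lem:convex} gives $c=1$.

Under \textbf{R2}, the same ratio is constant, and $F_\tau(\eta)=cF_{\tilde\tau}(\tilde\eta)$ at ten points of a line. Lemma \ref{lem:nine} gives $c=1$.

Under \textbf{R3}, the image of $G$ under $u\mapsto(\eta,w,\tilde\eta,\tilde w)$ is a grid in $E_{\tau,\tilde\tau}$ on which $L$ takes at least $N$ values. Lemma \ref{lem:transfer} gives $w=\tilde w$.

Condition \textbf{C2} now yields $\tilde\theta=\theta$. Dividing $\rho_{\tilde\psi}=\rho_\psi$ by $\Lambda(z^\top\theta)$ shows that the risks agree on $\U$.

(ii) On $\U_0$, the equation $F_t(x^\top\tilde\beta)=\pi(x)$ is equivalent to $x^\top\tilde\beta=g_t(\pi(x))$. Together with (i) and \textbf{C1}, this gives the formula for $\mathcal I(\psi)$.

Suppose that $T$ contains distinct $t_1,\dots,t_p$. On $\U_0$, the $p+1$ functions $1,g_{t_1}(\pi),\dots,g_{t_p}(\pi)$ are linear in $x$, hence linearly dependent. By \eqref{eq:link} and (Z), $\pi$ takes only $r\le p$ values on $\U_0$. By (Z) again, $1,g_{t_1},\dots,g_{t_{r-1}}$ are linearly independent on these $r$ values. So every function of $\pi$ is linear in $x$ on $\U_0$, and $T=\R$.

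(iii) For $t\ne\tau$, the derivative of $g_t\circ F_\tau$ on $\{1-\tau\eta>0\}$ is $h_\tau(\eta)^{\tau-t}$, which is strictly monotone. By Lemma \ref{lem:convex} and \textbf{C3}, the identity $x^\top\beta(t)=(g_t\circ F_\tau)(x^\top\beta)$ cannot hold on $\U_0$. Hence $T=\{\tau\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
(a) The support is a grid of type \textbf{R3} that affinely spans $\R^d$, so \textbf{C1} and \textbf{C2} hold. If $\pi$ takes three values, \textbf{C3} holds. Otherwise $x^\top\beta$ takes at most two values. Every function of $x^\top\beta$ is then affine in it, and $T=\R$.

(b) Condition \textbf{C1} is assumed. Fixing the covariates other than $V$ cuts $\U_0$ into slices. A finite slice has conditional probability zero, and an infinite slice is a grid of type \textbf{R3}. So if $z^\top\delta=0$ on all rich grids, the set $\{u\in\U_0:z^\top\delta\ne0\}$ has probability zero. Being relatively open in the support, it is empty, and $\delta=0$. This proves \textbf{C2}. Since $\U_0$ has positive probability, some slice is infinite, which gives \textbf{C3} when $\beta_V\ne0$.
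\end{proof}

\begin{remark}
The proof in \cite{ddd21} takes $\pi>0$ and varies the excluded covariate with the others held fixed. The resulting slices are grids of type \textbf{R1}, so \textbf{C2} holds in that setting. Theorem \ref{th1}(i) thus contains the identification of $\theta$ and $\pi$ obtained there.
\end{remark}

\section{Study of the conditions}\label{sec:ex}

\subsection{The shape parameter}

In the first two examples, $\mathbf Z=(1,V)^\top$ and $\theta=(0,1)^\top$, where $V$ is uniform on $[0,1]$ and independent of $\mathbf X$. Both examples satisfy all the hypotheses of Theorem 1 in \cite{ddd21}.

\begin{example}\label{ex1}
Let $\mathbf X=(1,D)^\top$ with $D$ Bernoulli$(1/2)$, and let $\beta=(0,1)^\top$ and $\tau=0$. Then $T=\R$, with $\beta(t)=(0,(1-e^{-t})/t)^\top$ for $t\neq0$. The identified set is a curve through $\psi$. Hence \textbf{C3} cannot be dropped, and the conclusion $\tilde\beta=\beta$, $\tilde\tau=\tau$ of \cite{ddd21} needs a further hypothesis.
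\end{example}

\begin{example}
Let $p\ge2$, let $t_1,\dots,t_{p-1}$ be distinct, and let $W$ be uniform on $[1/4,3/4]$. Take $\mathbf X=(1,g_{t_1}(W),\dots,g_{t_{p-1}}(W))^\top$, whose components are linearly independent by (Z). For each $j$, the shape $t_j$ and the $(j+1)$th unit vector give the same risk $\pi=W$. This risk takes more than $p$ values, so the proof of (ii) shows that $T=\{t_1,\dots,t_{p-1}\}$. The bound $p-1$ is therefore attained, by any prescribed set of shapes.
\end{example}

\subsection{The separation of the two factors}

\begin{example}\label{ex3}
In Example \ref{ex1}, let $V$ be Bernoulli$(1/2)$ instead. For $c$ near $1$, the functions $c\pi$ and $\Lambda(z^\top\theta)/c$ again belong to the model, so $\theta$ is not identified. The number $3$ in \textbf{R1} is thus optimal. Also $N\ge5$, since the pair of predictors takes four values.
\end{example}

\begin{example}
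Let $U_1$ be uniform on $[0,1]$ and define $U_2$ by
\[
\frac{\Lambda(U_2)}{\Lambda(U_2-1)}=\frac{F_0(U_1+1)}{F_0(U_1)}.
\]
The right side is a non-constant analytic function with values in $(1,e)$, and the left side maps $\R$ bijectively onto $(1,e)$. So $U_2$ is well defined and atomless. With $\mathbf X=(1,U_1)^\top$ and $\mathbf Z=(1,U_2)^\top$, we have $F_0(U_1)\Lambda(U_2)=F_0(U_1+1)\Lambda(U_2-1)$. Without a structural condition such as \textbf{C2}, infinitely many covariate values do not identify $\theta$, even with an exclusion in each factor.
\end{example}

\section{Applications}\label{sec:app}

\subsection{Maximum likelihood estimation}

Identifiability does not by itself make the information matrix invertible. The same method proves this too, after a possible increase of the absolute constant $N$.

\begin{theorem}\label{th2}
Assume \textbf{C1}, \textbf{C2} and \textbf{C3}, and suppose that $\U=\U_0$ is compact. Then
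\[
I(\psi)=\mathbb E\left[\frac{\nabla_\psi\rho_\psi(U)\,\nabla_\psi\rho_\psi(U)^\top}{\rho_\psi(U)\{1-\rho_\psi(U)\}}\right]
\]
is positive definite. On any compact parameter set with $\psi$ in its interior, a maximizer $\widehat\psi_n$ of $L_n$ exists and converges to $\psi$ in probability. Moreover $\sqrt n(\widehat\psi_n-\psi)$ converges in law to $\mathcal N(0,I(\psi)^{-1})$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
Let $(\delta_\beta,\delta_\theta,\delta_\tau)$ lie in the kernel of $I(\psi)$. Put $\eta=x^\top\beta$, $w=z^\top\theta$, $\xi=x^\top\delta_\beta$, $\zeta=z^\top\delta_\theta$, $\ell=1-\tau\eta$ and $h=h_\tau(\eta)$. The derivative of $\log\rho_\psi$ in this direction vanishes on $\U$, that is,
\begin{equation}\label{eq:score}
hs\,(1+e^w)=\zeta\,(1-e^h),\qquad s=\frac{\xi+\delta_\tau m(\eta)}{\ell}.
\end{equation}
Here $m(\eta)=(\ell\log\ell+\tau\eta)/\tau^2$ if $\tau\ne0$, and $m(\eta)=\eta^2/2$ if $\tau=0$. In both cases $m''=1/\ell>0$.

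\emph{Step 1: segments.} Let $\eta,w,\xi,\zeta$ be affine in $v$, with $(\eta,w)$ non-constant, and let $\ell>0$ and \eqref{eq:score} hold on an open interval. We claim that $\zeta\equiv0$. Suppose not.

If $\eta$ is constant, then $hs$ is a non-zero affine function and $w$ is non-constant, contrary to (Z). So $\eta$ is non-constant, and \eqref{eq:score} extends to $\{\ell>0\}$ by analyticity.

If $\tau\ge0$, let $h\to\infty$. The left side of \eqref{eq:score} and $1/|\zeta|$ are bounded by powers of $h$, whereas $e^h$ is not. This is impossible.

If $\tau<0$, use $\ell\in(0,\infty)$ as the variable. Then $h=\ell^\gamma$ with $\gamma>0$, and $hs=\ell^{\gamma-1}Q$, where $Q$ is a non-zero linear combination of $1$, $\ell$ and $\ell\log\ell$. As $\ell\to\infty$, \eqref{eq:score} gives $\log(1+e^w)=\ell^\gamma+O(\log\ell)$. Hence $\gamma=1$ and $e^w=Be^\ell$ for some $B>0$, and \eqref{eq:score} becomes
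\[
Q+\frac{\zeta}{B}=\frac{(1+B)\zeta}{B(1+Be^\ell)}.
\]
The left side is a linear combination of $1$, $\ell$ and $\ell\log\ell$ that tends to zero, so it vanishes identically. Thus $\zeta\equiv0$, a contradiction.

\emph{Step 2: $\zeta=0$ on every rich grid.} Under \textbf{R1}, \eqref{eq:score} makes $\zeta$ a constant multiple of $1+e^w$, and the constant is zero by Lemma \ref{lem:convex}.

Under \textbf{R2}, $\kappa=\zeta/(1+e^w)$ is constant along the line. Parametrize the part of the line where $\ell>0$ by $y=\log h$. Then $s$ is a linear combination of $1,y,e^{\tau y}$, or of $1,y,y^2$ if $\tau=0$. The function $hse^{-h}+\kappa(1-e^{-h})$ has at least ten zeros, and its derivative is
\[
he^{-h}\Big(s+\frac{ds}{dy}+\kappa-e^ys\Big).
\]
By (Z), this derivative vanishes identically or has at most five zeros. So the function vanishes identically, and Step 1 applies.

Under \textbf{R3}, apply Lemma \ref{lem:transfer} to the sets of $(\eta,w,\xi,\zeta)$ satisfying $\ell>0$ and \eqref{eq:score}, indexed by $(\tau,\delta_\tau)$, with $L=(\eta,w)$ and $\varphi=\zeta$. Step 1 verifies its hypothesis, and the resulting constant is again absolute.

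\emph{Step 3: conclusion.} Condition \textbf{C2} gives $\delta_\theta=0$, and then $\xi=-\delta_\tau m(\eta)$ on $\U$. Lemma \ref{lem:convex} and \textbf{C3} give $\delta_\tau=0$, and \textbf{C1} gives $\delta_\beta=0$. So $I(\psi)$ is positive definite.

A maximizer exists because $L_n$ is continuous. The log-likelihood of one observation is non-positive and upper semicontinuous in the parameter. Its expectation is uniquely maximized at $\psi$, by Theorem \ref{th1} and the Kullback--Leibler inequality. On a compact parameter set, these properties imply consistency \cite[Theorem 5.14]{vdv}.

Near $\psi$, the quantities $\ell$, $\rho$ and $1-\rho$ are bounded away from zero on $\U$. So the log-likelihood has uniformly bounded first and second derivatives there. In particular it is uniformly Lipschitz, and the model is differentiable in quadratic mean. Together with consistency and non-singular information, these are the hypotheses of \cite[Theorem 5.39]{vdv}, which gives the stated limit law.
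\end{proof}

\subsection{The dengue model}

The model retained for the dengue data in \cite{ddd21} has $\mathbf X=(1,\textit{Weight})^\top$ and a constant probability of susceptibility. No covariate has $\theta_V\ne0$, so the proof given there does not apply to it. The reported fit is $\beta=(1.5379,-0.1003)^\top$ and $\tau=4.278$, for which $1-\tau x^\top\beta>0$ at all weights above $13.1$ kg. If the support contains ten such weights, they form a grid of type \textbf{R2}, and \textbf{C1}--\textbf{C3} hold. This parameter is then identifiable in the whole parameter space, even if weight is treated as a discrete variable.

\section{Discussion and perspectives}\label{sec:disc}

The two factors of the zero-inflated GEV model can be separated without an excluded or continuous covariate. On a product design with risks in $(0,1)$, a number of response levels that does not depend on the dimension is enough. The shape is then identified exactly when the risk has at least three levels. This identification relies on the form of the two links, and it does not guarantee a well-conditioned information matrix.

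Three questions remain. First, our proof gives no numerical value for $N$, and Example \ref{ex3} shows only that $N\ge5$. So \textbf{R3} cannot yet be checked on a given finite design, unlike \textbf{R1} and \textbf{R2}. Second, we do not know whether the number ten in \textbf{R2} can be lowered. Third, Theorem \ref{th2} does not cover designs that reach the endpoint of the GEV distribution, although Theorem \ref{th1} does.

\end{document}
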